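# Short Proofs for Eviction and Reception on Finite Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Guimarães, Ozaki and Ribeiro characterised by postulates two operations on finite bases: eviction, which removes models, and reception, which adds them. We prove both representation theorems, for every satisfaction system compatible with the respective operation, by one chain of equivalences. We also recover their characterisation of compatibility. We then give a short proof of their theorem that $\mathcal{ALC}$ is compatible with neither operation. With infinitely many concept names, a single one-element interpretation witnesses both failures. Two brief additional arguments cover finite signatures that have at least one concept, role and individual name.

## 1 Introduction

Belief Change asks how an agent can accommodate new information while disturbing its beliefs as little as possible (Alchourrón, Gärdenfors, and Makinson 1985). Its typical result is a representation theorem, which matches a construction with a list of rationality postulates.

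Guimarães, Ozaki, and Ribeiro (2023a), henceforth GOR, study agents whose beliefs must remain a finite base and whose input is a set of models. Removing or adding exactly these models may produce a set that no finite base describes, so the agent selects a closest set that has a finite base. The main theorem of GOR comes in two halves, one for eviction and one for reception (their Theorems 5 and 10). It identifies the postulates of this construction in every *compatible* logic, that is, whenever closest sets always exist. Two further theorems delimit its scope. Their Theorem 16 characterises compatibility, and their Theorem 25 shows that the Description Logic (DL) $\mathcal{ALC}$ lacks it.

In this work, we prove these four theorems at full strength, directly from the definitions.

For the representation theorems, the selection function is the same as in GOR, and the saving lies in the verification. The postulates say precisely that a certain assignment is a partial selection function. This settles both directions for both operations at once, and replaces four auxiliary maps and four auxiliary results.

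For $\mathcal{ALC}$, we use a different counterexample. The original proof evicts an infinite class of interpretations and transfers satisfaction between finite and infinite chains. We evict one interpretation with one element. Any ontology that excludes it entails a single assertion that excludes it, and that assertion can always be weakened.

Section 2 fixes notation. Sections 3, 4 and 5 treat representation, compatibility and $\mathcal{ALC}$, respectively. We discuss earlier work in Section 6 and conclude in Section 7. The appendix contains complete proofs.

## 2 Notation and Basic Notions

The definitions in this section are those of GOR. We write $\subset$ for strict inclusion.

A *satisfaction system* $\Lambda=(\mathcal L,\mathfrak M,\models)$ consists of a language, a set of models, and an arbitrary relation between models and subsets of the language, called *bases*. Let
$$\mathrm{Mod}(\mathcal B)=\{M\in\mathfrak M\mid M\models\mathcal B\},\qquad \mathrm{FR}=\{\mathrm{Mod}(\mathcal B)\mid \mathcal B\subseteq\mathcal L\text{ finite}\}.$$
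Members of $\mathrm{FR}$ are called *finitely representable*. For $T\subseteq\mathfrak M$:

- $\mathrm{MaxFRSubs}(T)$ consists of the $\subseteq$-maximal finitely representable subsets of $T$;
- $\mathrm{MinFRSups}(T)$ consists of the $\subseteq$-minimal finitely representable supersets of $T$.

An *input* is a pair $i=(\mathcal B,\mathbb M)$ of a finite base and a set of models. A *model change operation* maps each input to a finite base. A *selection function* $\mathrm{sel}$ assigns to each non-empty subset of $\mathrm{FR}$ one of its members.

## 3 Model Change on Finite Bases

Eviction and reception differ only in the *target* $T_i$ of an input $i=(\mathcal B,\mathbb M)$ and in the order $\preceq$ along which the target is approached.

| | Eviction | Reception |
|---|---|---|
| $T_i$ | $\mathrm{Mod}(\mathcal B)\setminus\mathbb M$ | $\mathrm{Mod}(\mathcal B)\cup\mathbb M$ |
| $X\preceq Y$ | $X\subseteq Y$ | $X\supseteq Y$ |
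| $\mathrm{Best}(T)$ | $\mathrm{MaxFRSubs}(T)$ | $\mathrm{MinFRSups}(T)$ |

In either column, $\mathrm{Best}(T)$ is the set of $\preceq$-maximal members of $\{X\in\mathrm{FR}\mid X\preceq T\}$. We write $\prec$ for the strict part of $\preceq$.

Fix one column. The system $\Lambda$ is *compatible* (eviction- or reception-compatible, accordingly) if $\mathrm{Best}(T_i)\neq\emptyset$ for every input $i$. Given a model change operation $f$, put $R_i=\mathrm{Mod}(f(i))$. On a compatible system, $f$ is *maxichoice* if there is a selection function such that $R_i=\mathrm{sel}(\mathrm{Best}(T_i))$ for all $i$.

**Theorem 1** (GOR, Theorems 5 and 10). *Let $\Lambda$ be eviction-compatible (resp. reception-compatible). A model change operation is a maxichoice eviction (resp. reception) function iff the postulates in the corresponding column hold for all inputs $i=(\mathcal B,\mathbb M)$ and $j$.*

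| Postulate | Eviction | Reception |
|---|---|---|
| success | $\mathbb M\cap R_i=\emptyset$ | $\mathbb M\subseteq R_i$ |
| inclusion / persistence | $R_i\subseteq\mathrm{Mod}(\mathcal B)$ | $\mathrm{Mod}(\mathcal B)\subseteq R_i$ |
| vacuity | if $\mathbb M\cap\mathrm{Mod}(\mathcal B)=\emptyset$, then $R_i=\mathrm{Mod}(\mathcal B)$ | if $\mathbb M\subseteq\mathrm{Mod}(\mathcal B)$, then $R_i=\mathrm{Mod}(\mathcal B)$ |
| finite retainment / temperance | if $R_i\subset X\subseteq T_i$, then $X\notin\mathrm{FR}$ | if $T_i\subseteq X\subset R_i$, then $X\notin\mathrm{FR}$ |
| uniformity | if $\mathrm{Best}(T_i)=\mathrm{Best}(T_j)$, then $R_i=R_j$ | if $\mathrm{Best}(T_i)=\mathrm{Best}(T_j)$, then $R_i=R_j$ |

Only one step of our proof goes beyond unfolding definitions: a partial selection function is extended to a total one. This step uses the axiom of choice, and Remark A.1 shows that such a use is unavoidable.

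## 4 Characterisation of Compatibility

The same notation merges the two characterisations of compatibility. Call $X\in\mathrm{FR}$ an *immediate $\prec$-predecessor* of $T$ if $X\prec T$ and no $Y\in\mathrm{FR}$ satisfies $X\prec Y\prec T$. In the poset $(\mathrm{FR}\cup\{T\},\subset)$, this is an immediate predecessor of $T$ for eviction and an immediate successor of $T$ for reception.

**Theorem 2** (GOR, Theorem 16). *For either operation, $\Lambda$ is compatible iff every $T\subseteq\mathfrak M$ satisfies at least one of the following: (i) $T\in\mathrm{FR}$; (ii) $T$ has an immediate $\prec$-predecessor; (iii) no $X\in\mathrm{FR}$ satisfies $T\preceq X$.*

## 5 Compatibility: The Case of $\mathcal{ALC}$

Let $\mathsf{N_C},\mathsf{N_R},\mathsf{N_I}$ be disjoint, non-empty, countable sets of concept, role and individual names. Concepts are given by $C::=A\mid\neg C\mid C\sqcap C\mid\exists r.C$. As usual, $C\sqcup D$ abbreviates $\neg(\neg C\sqcap\neg D)$, and $\exists r^n.C$ is the $n$-fold nesting of $\exists r$ over $C$. The formulae are concept assertions $C(a)$, role assertions $r(a,b)$ and inclusions $C\sqsubseteq D$.

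The models of the system $\Lambda(\mathcal{ALC})$ are the interpretations, with the standard semantics (Baader et al. 2017). An interpretation satisfies a base if it satisfies each of its formulae. This semantics makes no unique name assumption, but Remark C.2 shows that the choice does not affect incompatibility.

Let $U$ be the interpretation with a single element $u$ and
$$A^U=\{u\},\qquad r^U=\{(u,u)\},\qquad a^U=u$$
for all names $A$, $r$ and $a$. Evicting $\{U\}$ from the empty base has target $\mathfrak M\setminus\{U\}$. For any interpretation $M$, receiving $\{M\}$ into the unsatisfiable base $\{(A\sqcap\neg A)(a)\}$ has target $\{M\}$.

### 5.1 Infinite Signatures

GOR state their Theorem 25 for countably infinite $\mathsf{N_C}$, $\mathsf{N_R}$ and $\mathsf{N_I}$, so it follows from the next result. The idea is that a concept name unused by a candidate base always yields a better candidate.

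**Theorem 3.** *If $\mathsf{N_C}$ is infinite, then $\mathrm{MaxFRSubs}(\mathfrak M\setminus\{U\})$ and $\mathrm{MinFRSups}(\{U\})$ are both empty. Hence $\Lambda(\mathcal{ALC})$ is neither eviction- nor reception-compatible.*

### 5.2 Finite Signatures

The eviction result of GOR also covers finite signatures. To recover it, we use a sufficiently deep concept in place of the unused name. For reception, GOR assume an infinite signature. A counting argument removes this assumption.

**Theorem 4.** *Let $\mathsf{N_C},\mathsf{N_R},\mathsf{N_I}$ be non-empty and countable, possibly finite. Then*

*(a) $\mathrm{MaxFRSubs}(\mathfrak M\setminus\{U\})=\emptyset$;*

*(b) $\mathrm{MinFRSups}(\{M\})=\emptyset$ for some interpretation $M$ with domain $\mathbb N$.*

*Hence $\Lambda(\mathcal{ALC})$ is neither eviction- nor reception-compatible.*

## 6 Related Work

The closest work is GOR, to whom the framework, Theorems 1 and 2, and the incompatibility of $\mathcal{ALC}$ are due. Reading a selection function off a given operation is their method, and it is standard in Belief Change (Hansson 1999). Condition (1) in Appendix A and the redundancy of vacuity also appear in GOR, as consequences of the postulates. We use (1) as an equivalent reformulation of those postulates. Our proof of Theorem 2 condenses theirs.

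For eviction in $\mathcal{ALC}$, GOR take as target all interpretations in which the role paths starting at a fixed individual have bounded length. They prove three claims relating finite chains to the infinite chain, two by structural induction and one by bisimulation. They then normalise and weaken a candidate ontology. For reception, they use an infinite interpretation and a case analysis on the assertions that a candidate decides. From these proofs we keep the basic moves of weakening by a disjunct and strengthening by an assertion. Theorem 3 needs none of the rest, and Theorem 4(a) needs one short induction.

Later studies address other languages. Guimarães, Ozaki, and Ribeiro (2023b) extend the negative results and study restricted inputs, for $\mathcal{EL}$ and for $\mathcal{ALC}$ with Boolean combinations of axioms. Ozaki and Ribeiro (2026) consider concepts and pointed interpretations instead of ontologies. They prove incompatibility for $\mathcal{ALC}$ concepts, including reception over a finite signature. Their Example 6 evicts a one-element loop from an $\mathcal{EL}$ concept to illustrate that a target may lack a finite base. We have compared our proofs in detail only with those of GOR, and we claim no priority for the statement of Theorem 4(b).

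Our remaining ingredients are classical. The use of a fresh name is the usual proof that a free Boolean algebra on infinitely many generators has no atoms. The induction for Theorem 4(a) is a special case of the fact that a modal formula inspects only a bounded depth (Blackburn, de Rijke, and Venema 2001, Section 2.3). Baader et al. (2018) similarly exploit unbounded role depth to show that optimal ontology repairs need not exist.

## 7 Conclusion and Future Work

The representation theorems for eviction and reception are one statement about partial selection functions, read in two opposite orders. Over an infinite set of concept names, both operations fail in $\mathcal{ALC}$ already on an input consisting of a one-element interpretation. Eviction fails on this input over finite signatures too, so restricting inputs to finite sets of finite interpretations does not make $\mathcal{ALC}$ eviction-compatible. A natural next step is to determine which finite interpretations admit a closest eviction from every $\mathcal{ALC}$ ontology.

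## A Proofs for Section 3

**Proof of Theorem 1.** Since $f(i)$ is a finite base, $R_i\in\mathrm{FR}$. Success and inclusion (resp. persistence) together say that $R_i\preceq T_i$. Finite retainment (resp. temperance) says that no $X\in\mathrm{FR}$ satisfies $R_i\prec X\preceq T_i$. These three postulates are therefore equivalent to
$$R_i\in\mathrm{Best}(T_i)\quad\text{for every input } i.\tag{1}$$
Vacuity follows from (1): its premise gives $T_i=\mathrm{Mod}(\mathcal B)\in\mathrm{FR}$, so $\mathrm{Best}(T_i)=\{\mathrm{Mod}(\mathcal B)\}$. Uniformity says that the assignment
$$\mathrm{Best}(T_i)\longmapsto R_i\tag{2}$$
is a well-defined function.

Thus the five postulates hold iff (2) is a function that picks a member from each set in its domain. This holds iff (2) is the restriction of a selection function, since we may pick arbitrarily from the remaining non-empty subsets of $\mathrm{FR}$. The last condition is the definition of maxichoice. ∎

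**Remark A.1.** Over ZF, Theorem 1 implies the axiom of choice. Given a non-empty set $W$, let $\mathcal L=\mathfrak M=W$, and let $w\models\mathcal B$ iff $\mathcal B=\{w\}$. Then $\mathrm{FR}$ consists of $\emptyset$ and the singletons. Put $f(\mathcal B,\mathbb M)=\mathcal B$ if $\mathrm{Mod}(\mathcal B)\cap\mathbb M=\emptyset$, and $f(\mathcal B,\mathbb M)=\emptyset$ otherwise. For eviction we get $R_i=T_i$ and $\mathrm{Best}(T_i)=\{T_i\}$, so the system is compatible and $f$ satisfies the postulates. Theorem 1 now provides a selection function. Applied to families of singletons, it chooses an element from every non-empty subset of $W$.

## B Proofs for Section 4

**Proof of Theorem 2.** The target of $(\mathcal B,\mathbb M)$ is always $\preceq\mathrm{Mod}(\mathcal B)$. Conversely, if $T\preceq\mathrm{Mod}(\mathcal B)$ with $\mathcal B$ finite, then $T$ is the target of $(\mathcal B,\mathfrak M\setminus T)$ for eviction and of $(\mathcal B,T)$ for reception. So the targets are exactly the sets for which (iii) fails.

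If $T\in\mathrm{FR}$, then $\mathrm{Best}(T)=\{T\}$. Otherwise, $\mathrm{Best}(T)$ is by definition the set of immediate $\prec$-predecessors of $T$. So $\mathrm{Best}(T)\neq\emptyset$ iff (i) or (ii) holds, and compatibility requires exactly this of every target. ∎

## C Proofs for Section 5

We write $\mathrm{Mod}(\alpha)$ for $\mathrm{Mod}(\{\alpha\})$.

**Lemma C.1.** *If $U\not\models\mathcal B$, then there is an assertion $C(a)$ such that $\mathrm{Mod}(\mathcal B)\subseteq\mathrm{Mod}(C(a))$ and $U\not\models C(a)$.*

**Proof.** Take $\alpha\in\mathcal B$ false in $U$. It is not a role assertion, as $U$ satisfies all of these. If it is a concept assertion, we are done. If it is $D\sqsubseteq E$, take $(\neg D\sqcup E)(a)$ for any $a\in\mathsf{N_I}$. This assertion follows from $\alpha$. It is false in $U$ because the element violating $\alpha$ can only be $u=a^U$. ∎

**Proof of Theorem 3.** For $A\in\mathsf{N_C}$, let $U_A$ be $U$ with $A$ reinterpreted as $\emptyset$. Then $U$ and $U_A$ agree on all formulae in which $A$ does not occur. We show that every candidate finite base $\mathcal B$ can be improved.

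*Reception.* Suppose $U\models\mathcal B$. Pick $A$ not occurring in $\mathcal B$, and any $a\in\mathsf{N_I}$. Then $U_A$ satisfies $\mathcal B$ but not $A(a)$, so
$$\{U\}\subseteq\mathrm{Mod}(\mathcal B\cup\{A(a)\})\subset\mathrm{Mod}(\mathcal B).$$

*Eviction.* Suppose $U\not\models\mathcal B$. Take $C(a)$ from Lemma C.1, pick $A$ not occurring in $C$, and put $N=\neg A$. Then $U$ satisfies neither $C(a)$ nor $N(a)$, while $U_A$ satisfies $N(a)$ but not $C(a)$. Hence
$$\mathrm{Mod}(\mathcal B)\subseteq\mathrm{Mod}(C(a))\subset\mathrm{Mod}\big((C\sqcup N)(a)\big)\subseteq\mathfrak M\setminus\{U\}.\tag{3}$$
∎

**Proof of Theorem 4.** Fix $A\in\mathsf{N_C}$ and $r\in\mathsf{N_R}$.

(a) Suppose $U\not\models\mathcal B$ and take $C(a)$ from Lemma C.1. Let $k$ be the *depth* of $C$, that is, the maximal nesting of existential restrictions in it. Let $P$ have domain $\mathbb N=\{0,1,\dots\}$ and interpret every concept name as $\mathbb N$, every role name as $\{(n+1,n)\mid n\in\mathbb N\}$, and every individual name as $k$.

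By induction on $D$, we have $n\in D^P$ iff $u\in D^U$ whenever $n$ is at least the depth of $D$. Concept names hold on both sides, and the Boolean cases are immediate. For $D=\exists s.E$, we have $n\geq1$. The only successor of $n$ is then $n-1$, which is at least the depth of $E$, and the only successor of $u$ is $u$. So the induction hypothesis for $E$ applies.

In particular, $P\not\models C(a)$. Put $N=\neg\exists r^{k+1}.A$. Then $P\models N(a)$, since no path of $k+1$ edges starts at $k$. Also $U\not\models N(a)$, because of the loop at $u$. So (3) holds again, now with $P$ witnessing the strict inclusion.

(b) Fix $a\in\mathsf{N_I}$ and let $\alpha_n=(\exists r^n.A)(a)$. For $S\subseteq\mathbb N$, let $M_S$ have domain $\mathbb N$ and interpret every concept name as $S$, every role name as $\{(n,n+1)\mid n\in\mathbb N\}$, and every individual name as $0$. Then $M_S\models\alpha_n$ iff $n\in S$.

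If $\mathcal B$ is finite and $\mathrm{Mod}(\mathcal B)\in\mathrm{MinFRSups}(\{M_S\})$, then
$$S=\{n\mid\mathrm{Mod}(\mathcal B)\subseteq\mathrm{Mod}(\alpha_n)\}.$$
Indeed, if $n\in S$, then $M_S\models\mathcal B\cup\{\alpha_n\}$, and minimality gives $\mathrm{Mod}(\mathcal B\cup\{\alpha_n\})=\mathrm{Mod}(\mathcal B)$. If $n\notin S$, then $M_S$ satisfies $\mathcal B$ but not $\alpha_n$.

Each finite base therefore serves at most one $S$. There are countably many finite bases and uncountably many sets $S$, so $\mathrm{MinFRSups}(\{M_S\})=\emptyset$ for some $S$. ∎

**Remark C.2.** Under the unique name assumption, replace $U$ by an interpretation with domain $\mathbb N$ in which all concept names denote $\mathbb N$, all role names denote $\mathbb N\times\mathbb N$, and individual names denote distinct elements. By induction, a concept denotes $\mathbb N$ there if it holds at $u$ in $U$, and denotes $\emptyset$ otherwise. Hence a violated inclusion is violated at every element, and Lemma C.1 still holds. In $P$ and $M_S$, keep the value of $a$ and send the other individual names to distinct other elements. The proofs of Theorems 3 and 4 then go through unchanged.
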